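# Sharper Angle Conditions for Approximate Projections onto the Tangent Cone to the Variety of Tensors of Bounded Tensor-Train Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two deterministic approximate projections onto the tangent cone to a tensor-train variety are shown to improve the angle condition of Vermeylen, Olikier, and Van Barel (2023). The first, for third-order tensors, rounds a semidefinite program by means of products of correlated Gaussian matrices. If both relative rank deficiencies equal a small number $\delta$, it multiplies the known constant by $1+\sqrt2-\varepsilon$, however large the ranks are. Under the small set expansion hypothesis, at most a further factor $O(\sqrt{\ln(1/\delta)})$ can be gained in polynomial time. The second is a sweep of truncated SVDs and applies to tensors of every order. For $n_1\times n_2\times n_3$ tensors, its constant is never below the known one and is at least $1/\sqrt{n_2+1}$, regardless of $n_1$ and $n_3$.

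## 1 Introduction

A descent method on a set with singular points has to find its search directions in a tangent cone. The set considered here is the tensor-train (TT) variety
$$\{X\in\mathbb R^{n_1\times\dots\times n_d}\mid \operatorname{rank}X^{\langle i\rangle}\le k_i\text{ for }i=1,\dots,d-1\},\tag{1}$$
where $d\ge3$ and $X^{\langle i\rangle}$ is the unfolding of size $n_1\cdots n_i\times n_{i+1}\cdots n_d$. We fix a point $X$ of (1), let $\mathcal C$ be the tangent cone at $X$, and set $r_i:=\operatorname{rank}X^{\langle i\rangle}$ and $s_i:=k_i-r_i$. Given a tensor $Y$, let $\hat Y$ be a point of $\mathcal C$ nearest to $Y$ in the Frobenius norm. By an *approximate projection with constant* $\omega$, we mean a method that returns, for every $Y$, some $\tilde Y\in\mathcal C$ with
$$\langle Y,\tilde Y\rangle=\|\tilde Y\|^2,\qquad \|\tilde Y\|\ge\omega\|\hat Y\|.\tag{2}$$
These relations imply the *angle condition* $\langle Y,\tilde Y\rangle\ge\omega\|\hat Y\|\|\tilde Y\|$ required by the line-search methods of [12].

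For $d=3$, define the relative rank deficiencies $\delta_1:=s_1/(n_1-r_1)$ and $\delta_2:=s_2/(n_3-r_2)$. Whenever they appear, we assume that they lie in $(0,1]$. Vermeylen, Olikier, and Van Barel [14, Theorem 1] replaced Kutschan's constant $1/(6\sqrt{n_1n_2n_3})$ [8] by
$$\omega=\sqrt{\max\{\delta_1,\delta_2\}},\tag{3}$$
which is, to our knowledge, the best published constant for general ranks. The higher-order work [15] projects onto subcones in which a single rank increases, and [3] proves angle conditions for the Tucker format.

We improve (3) in two ways. First, for every $\varepsilon>0$ and all sufficiently small $\delta_1,\delta_2$, Theorem 1 gives
$$\omega=(1+\sqrt2-\varepsilon)\,(\delta_1\delta_2)^{1/4}.\tag{4}$$
If $\delta_1=\delta_2$, the guaranteed value of $\|\tilde Y\|^2$ is thus multiplied by almost $3+2\sqrt2\approx5.83$. For small $\varepsilon$, there is a gain as long as $\delta_1$ and $\delta_2$ differ by a factor of at most $33$.

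Second, Theorem 2 gives an angle condition on the whole tangent cone for every order $d$. For $d=3$, it yields
$$\omega=\sqrt{\max\Big\{\delta_1,\ \delta_2,\ \frac{s_1}{s_1+n_2s_2},\ \frac{s_2}{s_2+n_2s_1}\Big\}}\ \ge\ \frac1{\sqrt{n_2+1}}.\tag{5}$$
The ratio of (5) to (3) is unbounded. For size $1000\times3\times1000$ with $r_1=r_2=10$ and $s_1=s_2=1$, the constant rises from about $0.032$ to $0.5$.

The point of both results is that they hold for general base points and ranks. In the special case $X=0$, $k_1=k_2=1$, which is best rank-one approximation, sphere coverings already give the better order $\sqrt{(\ln n)/n}$ with $n=\min_in_i$ [5,13]. We claim no improvement in that case.

Section 2 collects the tools. Section 3 constructs the two approximate projections and proves Theorems 1 and 2. Section 4 bounds how much further (4) could be improved.

## 2 Preliminaries

We need some facts on truncated SVDs (Section 2.1), an implicit description of $\mathcal C$ (Section 2.2), and moment bounds for products of Gaussian matrices (Section 2.3). Throughout, $\|\cdot\|$ is the Frobenius norm, $\preceq$ is the positive semidefinite order, and all projectors are orthogonal.

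### 2.1 Orthogonal Projections

Let $[A]_s$ denote a truncated SVD of $A$ of rank at most $s$. For a tensor $Z$, let $[Z]_{i,s}$ be the tensor whose $i$th unfolding is $[Z^{\langle i\rangle}]_s$.

**Lemma 1.** *If $P$ is a projector, $\operatorname{rank}(PA)\le q$, and $q\ge s\ge1$, then $\|[A]_s\|^2\ge\frac sq\|PA\|^2$. Moreover, $\langle A,B\rangle\le\|[A]_s\|\|B\|$ whenever $\operatorname{rank}B\le s$.*

*Proof.* Each singular value of $PA$ is at most the corresponding one of $A$, and the $s$ largest of $q$ nonnegative numbers carry at least a fraction $s/q$ of their sum. For the second claim, let $P$ project onto the range of $B$, write $\langle A,B\rangle=\langle PA,B\rangle$, and take $q=s$. ∎

We also use that $\langle Y,\hat Y\rangle=\|\hat Y\|^2$, which follows by minimizing $\|Y-t\hat Y\|$ over $t\ge0$.

### 2.2 The Tangent Cone to the Low-Rank Variety

Let $L_i$ be the operator on tensors that projects the columns of the $i$th unfolding onto the orthogonal complement of the column space of $X^{\langle i\rangle}$. Define $R_i$ likewise with rows, and put $N_i:=L_iR_i$ and $L_0:=0$. Thus $L_i$ acts on modes $1,\dots,i$ and $R_i$ acts on modes $i+1,\dots,d$. The column space of $X^{\langle i+1\rangle}$ lies in the tensor product of that of $X^{\langle i\rangle}$ with $\mathbb R^{n_{i+1}}$, and the row spaces are nested in the opposite direction. Hence
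$$L_1\preceq\dots\preceq L_{d-1},\qquad R_1\succeq\dots\succeq R_{d-1}.$$
Kutschan [7, Corollary 17 and Section 5] proved that
$$\mathcal C=\{Z\mid\operatorname{rank}(N_iZ)^{\langle i\rangle}\le s_i\text{ for }i=1,\dots,d-1\}.\tag{6}$$
Set $E_i:=(L_i-L_{i-1})R_i$ for $1\le i\le d-1$, and $E_0:=I-\sum_{i\ge1}E_i$.

**Lemma 2.**

1. *Let $i\le j$. Let $L\preceq L_i$ be a projector acting on modes $1,\dots,i$, and let $R\preceq R_j$ be a projector acting on modes $j+1,\dots,d$. Then $LR_i$ and $L_jR$ commute. In particular, the $N_i$ commute.*
2. *The projectors $E_0,\dots,E_{d-1}$ are mutually orthogonal. Furthermore, $N_i=E_i+L_{i-1}R_i$, and $N_iE_j=0$ for $j>i$.*

*Proof.* Operators on disjoint sets of modes commute, so $LR_iL_jR=LR_iRL_j=LRL_j=LR$. This product is self-adjoint, which proves the first claim. For $j>i$, we have $N_iE_j=R_iL_i(L_j-L_{j-1})R_j=0$. The rest follows from the definitions and $E_i\preceq N_i$. ∎

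### 2.3 Products of Gaussian Matrices

A *Gaussian matrix* is a finite sum $\sum_ag_aB_a$, where the $B_a$ are symmetric and the $g_a$ are independent standard normal variables. A *Gaussian pair* consists of two such matrices built from the same $g_a$. Its law is specified by the joint covariance matrix of the upper triangular entries, which can be any positive semidefinite matrix.

Given $h\in(0,1)$ and independent copies $H^{(1)},\dots,H^{(\ell)}$ of a Gaussian matrix $H$, define
$$A_j:=\sqrt{1-h}\,I+\sqrt h\,H^{(j)},\qquad Q^{(0)}:=I,\qquad Q^{(j)}:=A_jQ^{(j-1)}A_j.\tag{7}$$
The pairing estimate in the next proof is of the kind used by Buchholz [2].

**Lemma 3.** *Assume that $\mathbb EH^2=I$ and that $\mathbb E\langle Z,H\rangle^2\le\sigma^2\|Z\|^2$ for all symmetric $Z$. Let $Q:=Q^{(\ell)}$ and $\Lambda:=e^{32h\ell}$. Then, for every symmetric $W$,*
$$\mathbb EQ=I,\quad\mathbb EQ^2\preceq\Lambda I,\quad\mathbb EQ^4\preceq\Lambda I,\quad\operatorname{Var}\langle W,Q\rangle\le4h\ell\Lambda\sigma^2\|W\|^2.$$

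*Proof.* The first identity follows by induction from $\mathbb EA_j^2=I$. We claim that, for every product of the $A_j$ in which each occurs at most eight times, the expectation has spectral norm at most $\Lambda$. This gives the bounds on $\mathbb EQ^2$ and $\mathbb EQ^4$.

Write $H=\sum_ag_aB_a$. Since $\sum_aB_a^2=I$, the map $V:x\mapsto\sum_aB_ax\otimes e_a$ is an isometry. Expand the product and apply Wick's formula. Up to a nonnegative coefficient, each pairing contributes a sum, over indices $a_1,\dots,a_p$, of a product of matrices $B_a$ in which each index occurs twice. Read this product from the right. Apply $V$ at the first occurrence of an index and $V^\top$ at the second, with a separate tensor factor for each index. This expresses the sum as a composition of contractions, so its norm is at most $1$.

When $H$ is a scalar standard normal $g$, each such sum equals $1$. The norm of the expectation is therefore at most $\prod_j\mathbb E(\sqrt{1-h}+\sqrt hg)^{p_j}$ with $p_j\le8$. Comparing power series term by term bounds this by $(\mathbb Ee^{8\sqrt hg})^\ell=\Lambda$, as claimed.

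Now fix $j$, and put $U:=A_\ell\cdots A_{j+1}$ and $U':=UA_jQ^{(j-1)}$. The gradient of $\langle W,Q\rangle$ with respect to $H^{(j)}$ is $\sqrt h(\Gamma+\Gamma^\top)$, where $\Gamma:=U^\top WU'$. We have
$$\|\Gamma\|^2=\operatorname{tr}(WUU^\top WU'U'^\top)\le\tfrac12\operatorname{tr}\big(W^2(UU^\top)^2\big)+\tfrac12\operatorname{tr}\big(W^2(U'U'^\top)^2\big).$$
The claim gives $\mathbb E\|\Gamma\|^2\le\Lambda\|W\|^2$. By the Gaussian Poincaré inequality, the variance is at most $\sigma^2$ times the sum over $j$ of the expected squared norms of these gradients. ∎

## 3 The Proposed Approximate Projections

Section 3.1 derives Theorem 1 from three propositions. Section 3.2, which can be read independently, proves Theorem 2. A computation is called *polynomial* if it uses polynomially many arithmetic operations, square roots, spectral decompositions, and semidefinite programs of polynomial size, all regarded as exact.

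### 3.1 Third-Order Tensors

Let $d=3$, $m_1:=n_1-r_1$, and $m_2:=n_3-r_2$, so that $\delta_i=s_i/m_i$. Choose orthonormal bases of the subspaces of $\mathbb R^{n_1}$ and $\mathbb R^{n_3}$ onto which $L_1$ and $R_2$ project. In these bases, $L_1R_2Y$ has slices $C_1,\dots,C_{n_2}\in\mathbb R^{m_1\times m_2}$. For symmetric $P_1,P_2$, define
$$f(P_1,P_2):=\sum_j\operatorname{tr}(C_j^\top P_1C_jP_2)=\langle M,P_1\otimes P_2\rangle,$$
where $M:=\sum_j\operatorname{vec}(C_j)\operatorname{vec}(C_j)^\top\succeq0$ and $\operatorname{vec}$ stacks rows. Let
$$\mathcal F_i:=\{P\in\mathbb R^{m_i\times m_i}\mid0\preceq P\preceq I,\ \operatorname{tr}P\le s_i\},\qquad f^*:=\max_{\mathcal F_1\times\mathcal F_2}f.$$
Call a tensor $Z$ *admissible* if $Z\in\mathcal C$ and $\langle Y,Z\rangle=\|Z\|^2$.

**Proposition 1.** *Two truncated SVDs give an admissible $Z_0$ with $\|\hat Y\|^2\le\|Z_0\|^2+f^*$. For every $(P_1,P_2)\in\mathcal F_1\times\mathcal F_2$, two spectral decompositions give an admissible $Z(P_1,P_2)$ with $\|Z(P_1,P_2)\|^2\ge f(P_1,P_2)$.*

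*Proof.* With one argument fixed in its set $\mathcal F_i$, the function $f$ is the inner product with a positive semidefinite matrix. By Ky Fan's maximum principle, we can replace first $P_1$ and then $P_2$ by projectors of ranks $s_1$ and $s_2$ without decreasing $f$. In particular, $f^*$ is attained at such projectors. After the replacement, let $Z(P_1,P_2)$ be the projection of $Y$ onto
$$\operatorname{range}P_1\otimes\mathbb R^{n_2}\otimes\operatorname{range}P_2.\tag{8}$$
This subspace lies in $\mathcal C$ by (6), and the squared norm of the projection is $\sum_j\|P_1C_jP_2\|^2=f(P_1,P_2)$.

Next, put $E_1':=L_1(R_1-R_2)$. The projectors $E_0$, $E_1'$, $E_2$, and $L_1R_2$ are mutually orthogonal and sum to $I$. Also, $N_1=E_1'+L_1R_2$ and $N_2=E_2+L_1R_2$. Define
$$Z_0:=E_0Y+[E_1'Y]_{1,s_1}+[E_2Y]_{2,s_2}.$$
The last two terms lie in the ranges of $E_1'$ and $E_2$, so $Z_0$ is admissible.

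By (6), the first unfolding of $E_1'\hat Y=(R_1-R_2)N_1\hat Y$ has rank at most $s_1$. Likewise, the second unfolding of $E_2\hat Y$ has rank at most $s_2$. The tensor $L_1R_2\hat Y=R_2N_1\hat Y=L_1N_2\hat Y$ satisfies both bounds, so it lies in a subspace of the form (8). Splitting $\langle Y,\hat Y\rangle$ along the four projectors, we obtain from Lemma 1 and the Cauchy–Schwarz inequality that
$$\|\hat Y\|^2=\langle Y,\hat Y\rangle\le(\|Z_0\|^2+f^*)^{1/2}\|\hat Y\|.\qquad∎$$

From now on, $\gamma:=(1+\sqrt2)^2$, and all parameters are functions of one number $h\in(0,1)$:
$$\ell:=\Big\lceil\frac4h\ln\frac1h\Big\rceil,\qquad c:=(1-h)(1-h^2)^\ell,\qquad\gamma_h:=\frac{(c-h)\gamma}{(1+2h)^2},$$
$$\Lambda:=e^{32h\ell},\qquad\tau:=\frac{3\Lambda}h,\qquad\theta:=\frac{h^3}{4\Lambda\tau^4}.$$
As $h\to0$, we have $c\to1$ and $\gamma_h\to\gamma$. We take $h$ small enough that $c>h$.

The next proposition is the source of the constant in (4). It makes no commutativity assumption.

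**Proposition 2.** *Let $(H_1,H_2)$ be a Gaussian pair with $\mathbb EH_i^2=I$ and $T:=\mathbb E[H_1\otimes H_2]\succeq0$. Take $\ell$ independent copies of the pair, and apply (7) to each component to obtain $Q_i:=Q_i^{(\ell)}$. Then*
$$\mathbb E[Q_1\otimes Q_2]\succeq cI\qquad\text{and}\qquad\mathbb E[Q_1\otimes Q_2]\succeq c\gamma T.$$

*Proof.* Since $2H_1\otimes H_2\preceq H_1^2\otimes I+I\otimes H_2^2$, the spectrum of $T$ lies in $[0,1]$. Put $F:=(1-h)I+hT$ and $K:=H_1\otimes I+I\otimes H_2$, so that $\mathbb EK^2=2(I+T)$. The Kronecker product of the two factors in one step of (7) is distributed as
$$F+\sqrt{h(1-h)}\,K+h(H_1\otimes H_2-T).$$
The last two terms are centered, and odd Gaussian moments vanish. Hence a product of entries from two different terms has mean zero. For $\Sigma_j:=\mathbb E[Q_1^{(j)}\otimes Q_2^{(j)}]$, dropping the positive semidefinite contribution of the third term gives
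$$\Sigma_j\succeq F\Sigma_{j-1}F+h(1-h)\,\mathbb E[K\Sigma_{j-1}K].\tag{9}$$

Let $\kappa:=2h/(1+h)$ and
$$\varphi_j(t):=1+2\kappa t\sum_{a=0}^{j-1}(1-\kappa+\kappa t)^a.$$
On $[0,1]$, each $\varphi_j$ is nondecreasing and at least $1$, and
$$(1-h^2)\varphi_j(t)=\big((1-h)^2+2h(1-h)t\big)\varphi_{j-1}(t)+2h(1-h)(1+t).\tag{10}$$
We show by induction that $\Sigma_j\succeq(1-h^2)^j\varphi_j(T)$, which is clear for $j=0$. Because $T\succeq0$, the induction hypothesis also implies $\Sigma_{j-1}\succeq(1-h^2)^{j-1}I$. Use the hypothesis in the first term of (9) and this consequence in the second:
$$\Sigma_j\succeq(1-h^2)^{j-1}\big(F^2\varphi_{j-1}(T)+2h(1-h)(I+T)\big).$$
All matrices on the right are functions of $T$, and $(1-h+ht)^2\ge(1-h)^2+2h(1-h)t$. Thus (10) completes the induction.

For $t\in[0,\frac34]$, we have $(1-\kappa+\kappa t)^\ell\le e^{-h\ell/4}\le h$. Summing the geometric series gives
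$$\varphi_\ell(t)\ge(1-h)\frac{1+t}{1-t}\ge(1-h)\gamma t,$$
where the last step uses $1+t-\gamma t(1-t)=\big((1+\sqrt2)t-1\big)^2$. For $t\in[\frac34,1]$, we have $\varphi_\ell(t)\ge\varphi_\ell(\frac34)\ge7(1-h)\ge(1-h)\gamma t$. Together with $\varphi_\ell\ge1$, this proves both inequalities. ∎

We relax the maximization of $f$ as follows. Over all Gaussian pairs $(G_1,G_2)$ of sizes $m_1$ and $m_2$, with $D_i:=\mathbb EG_i^2$, maximize $\mathbb Ef(G_1,G_2)$ subject to
$$D_i\in\mathcal F_i,\qquad\mathbb E[G_1\otimes G_2]\succeq0,\tag{11}$$
$$\mathbb E\langle Z,G_i\rangle^2\le s_i\,\mathbb E\operatorname{tr}(ZG_iZG_i)\quad\text{for all symmetric }Z,\tag{12}$$
$$\mathbb E[G_1\otimes G_2]\preceq D_1\otimes I,\qquad\mathbb E[G_1\otimes G_2]\preceq I\otimes D_2,\tag{13}$$
for $i=1,2$. Every expectation here is linear in the covariance matrix, and (12) says that a quadratic form in $Z$ is positive semidefinite. This is therefore a semidefinite program of polynomial size, and its feasible set is compact.

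Its value is at least $f^*$. Indeed, for projectors $P_i$ of rank $s_i$ and a single standard normal $g$, the pair $(gP_1,gP_2)$ is feasible. For this pair, (12) is the inequality $(\operatorname{tr}P_iZP_i)^2\le s_i\|P_iZP_i\|^2$.

Matrix-valued relaxations followed by a truncation are used in [10], and rounding by small Gaussian steps is used for scalar variables in [1]. The next proof also uses the quadratic matrix equation studied in [6] and the recombination technique of [9].

**Proposition 3.** *Let $\delta_1,\delta_2\le\theta$. Let $(G_1,G_2)$ be a Gaussian pair satisfying (11), (12), and $\mathbb EG_i^2\preceq\theta I$. A polynomial computation gives $(P_1,P_2)\in\mathcal F_1\times\mathcal F_2$ with*
$$f(P_1,P_2)\ge\gamma_h\sqrt{\delta_1\delta_2}\;\mathbb Ef(G_1,G_2).$$

*Proof.* We omit the index $i$ when treating one component.

*Step 1: scaling.* Let $\Phi(Z):=\mathbb E[GZG]$ and $\eta:=h\sqrt\delta$. We seek $W$ with
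$$\Phi(W^{-1})\preceq W,\qquad\eta I\preceq W\preceq\frac{2\theta}\eta I,\qquad\operatorname{tr}W\le(1+h)\sqrt{ms}.\tag{14}$$
The map $W\mapsto\eta I+\Phi(W^{-1})$ sends the compact convex set $\{\eta I\preceq W\preceq(\eta+\theta/\eta)I\}$ continuously into itself. By Brouwer's theorem, it has a fixed point $W$. Since $\eta^2\le\theta$, this point satisfies the first two conditions of (14).

On symmetric matrices, $\Phi$ is self-adjoint, and $\langle Z,\Phi(Z)\rangle\ge0$ by (12). The Cauchy–Schwarz inequality for this form yields
$$\langle I,\Phi(W^{-1})\rangle^2\le\langle I,\Phi(I)\rangle\,\langle W^{-1},\Phi(W^{-1})\rangle\le s\,\langle W^{-1},W\rangle=sm.$$
Thus $\operatorname{tr}W\le\eta m+\sqrt{ms}=(1+h)\sqrt{ms}$.

If $G=\sum_ag_aB_a$, then $\Phi(W^{-1})=\sum_aB_aW^{-1}B_a$. A Schur complement therefore turns (14) into a semidefinite feasibility problem. Let $W$ be any solution.

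*Step 2: normalization.* Put $\hat G:=W^{-1/2}GW^{-1/2}$. By (14), there is a spectral decomposition $I-\mathbb E\hat G^2=\sum_a\lambda_av_av_a^\top$ with $\lambda_a\in[0,1]$. Define
$$H:=\hat G+\sum_a\sqrt{\lambda_a}\,g_a'v_av_a^\top,$$
with fresh independent standard normal variables $g'_a$ for each of the two components. Then $\mathbb EH^2=I$ and
$$T:=\mathbb E[H_1\otimes H_2]=(W_1\otimes W_2)^{-1/2}\,\mathbb E[G_1\otimes G_2]\,(W_1\otimes W_2)^{-1/2}\succeq0.\tag{15}$$
Apply (12) to $W^{-1/2}ZW^{-1/2}$ and use $\operatorname{tr}(Z\hat GZ\hat G)\le\operatorname{tr}(Z^2\hat G^2)$. This gives $\mathbb E\langle Z,H\rangle^2\le(s+1)\|Z\|^2$, so Lemma 3 applies with $\sigma^2=2s$. Let $Q_1,Q_2$ be as in Proposition 2.

*Step 3: truncation.* Let $\mathcal B$ be the event $\langle W,Q\rangle>(1+2h)\sqrt{ms}$. By (14), $s\|W\|^2\le4\theta ms/h$. Since $\mathbb E\langle W,Q\rangle=\operatorname{tr}W$ and $8h\ell\le\Lambda$, Chebyshev's inequality gives
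$$\Pr(\mathcal B)\le\frac{8h\ell\Lambda s\|W\|^2}{h^2ms}\le\frac{4\Lambda^2\theta}{h^3}=\frac\Lambda{\tau^4}.$$
Set $Q':=0$ on $\mathcal B$. Otherwise, obtain $Q'$ from $Q$ by replacing each eigenvalue $x$ with $\min\{x,\tau\}$. Define
$$P:=\frac{\sqrt\delta}{1+2h}\,W^{1/2}Q'W^{1/2}.$$
Then $\operatorname{tr}P\le\sqrt\delta\sqrt{ms}=s$ and $0\preceq P\preceq(2\theta\tau/h)I\preceq I$. Hence $P\in\mathcal F$ for every outcome.

The matrix $\Delta:=Q-Q'\succeq0$ satisfies $\Delta^2\preceq\tau^{-2}Q^4+\tau^2\mathbf 1_{\mathcal B}I$, as one checks on each eigenvalue. Therefore $\mathbb E\Delta^2\preceq2\Lambda\tau^{-2}I$, and
$$\mathbb E[\Delta_1\otimes Q_2]\preceq\frac\tau2\,\mathbb E\Delta_1^2\otimes I+\frac1{2\tau}\,I\otimes\mathbb EQ_2^2\preceq\frac{3\Lambda}{2\tau}I=\frac h2I.$$
The same bound holds for $\mathbb E[Q_1\otimes\Delta_2]$. Moreover,
$$Q_1'\otimes Q_2'\succeq Q_1\otimes Q_2-\Delta_1\otimes Q_2-Q_1\otimes\Delta_2.$$
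The two inequalities of Proposition 2 now give
$$\mathbb E[Q_1'\otimes Q_2']\succeq\mathbb E[Q_1\otimes Q_2]-hI\succeq\Big(1-\frac hc\Big)\mathbb E[Q_1\otimes Q_2]\succeq(c-h)\gamma T.$$
By (15), it follows that $\mathbb E[P_1\otimes P_2]\succeq\gamma_h\sqrt{\delta_1\delta_2}\,\mathbb E[G_1\otimes G_2]$. Taking the inner product with $M\succeq0$ proves the desired bound in expectation.

*Step 4: removing the randomness.* Step 3 uses only the positive semidefiniteness of $Q_1,Q_2$ and the joint moments of their entries up to degree four. It suffices to construct a law with these properties and polynomially many atoms, and to select the best atom.

By Carathéodory's theorem, a finitely supported law on $\mathbb R^N$ can be replaced by a law on at most $\binom{N+q}q$ of its atoms with the same moments up to degree $q$. The reduction is constructive. While there are more atoms, their vectors of monomials of degree at most $q$ are linearly dependent, and we move the weights along a dependence until one weight vanishes.

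Introduce the Gaussian variables of $(H_1,H_2)$ one at a time using the five-point Gauss–Hermite rule, and reduce with $q=8$ after each. This gives a law of polynomial size with the moments of $(H_1,H_2)$ up to degree eight. Run (7) with this law, reducing the joint law of $(Q_1^{(j)},Q_2^{(j)})$ with $q=4$ after each step. A step is linear in the previous pair and of degree two in $(H_1,H_2)$. By induction, all moments up to degree four are therefore correct, and all atoms are positive semidefinite. ∎

**Algorithm 1** (third-order tensors).

1. Compute $Z_0$ as in Proposition 1.
2. Solve the program (11)–(13), obtaining $(G_1,G_2)$ and $(D_1,D_2)$.
3. Let $J_i$ project onto the eigenvectors of $D_i$ with eigenvalues larger than $\theta$. Set $J_i^\perp:=I-J_i$ and $G_i':=J_i^\perp G_iJ_i^\perp$.
4. Apply Proposition 3 to $(G_1',G_2')$, obtaining $(P_1,P_2)$.
5. Return a tensor $\tilde Y$ of largest norm among $Z_0$, $Z(D_1,D_2)$, and $Z(P_1,P_2)$.

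**Theorem 1.** *For every $\varepsilon\in(0,1)$, there are $h>0$ and $\delta_0>0$, depending only on $\varepsilon$, with the following property. For all third-order formats, all ranks, and all $X$ with $0<\delta_1,\delta_2\le\delta_0$, Algorithm 1 is a deterministic polynomial computation that satisfies (2) with*
$$\omega=(1+\sqrt2-\varepsilon)(\delta_1\delta_2)^{1/4}.$$

*Proof.* Choose $h$ such that $c>h$ and $\sqrt{\gamma_h}/(1+8h)\ge1+\sqrt2-\varepsilon$. Put $\delta_0:=h^2\theta$ and $\rho:=\sqrt{\delta_1\delta_2}$. All three candidates are admissible, so only the inequality in (2) needs proof.

We have $\mathbb EG_i'^2\preceq J_i^\perp D_iJ_i^\perp$, and this matrix is bounded above by both $\theta I$ and $D_i$. Compression preserves positive semidefiniteness of $T_0:=\mathbb E[G_1\otimes G_2]$. It also preserves (12), as one sees by substituting $J_i^\perp ZJ_i^\perp$ for $Z$. Proposition 3 thus applies and gives
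$$\mathbb Ef(G_1',G_2')\le\frac{\|\tilde Y\|^2}{\gamma_h\rho}.$$

Consider the seminorm $|B|:=\|T_0^{1/2}BM^{1/2}\|$, for which $|I|^2=\mathbb Ef(G_1,G_2)\ge f^*$, and the decomposition
$$I=J_1^\perp\otimes J_2^\perp+J_1\otimes I+J_1^\perp\otimes J_2.$$
The squared seminorm of the first term is $\mathbb Ef(G_1',G_2')$. By (13), those of the other two are at most $f(J_1,D_2)$ and $f(J_1^\perp D_1J_1^\perp,J_2)$. Since $\theta J_i\preceq D_i$, both are at most $f(D_1,D_2)/\theta\le\|\tilde Y\|^2/\theta$.

Proposition 1 and the triangle inequality now yield
$$\|\hat Y\|\le\|Z_0\|+\sqrt{f^*}\le\Big(1+\frac2{\sqrt\theta}+\frac1{\sqrt{\gamma_h\rho}}\Big)\|\tilde Y\|\le\frac{1+8h}{\sqrt{\gamma_h\rho}}\,\|\tilde Y\|.$$
The last step uses $\theta\le1$, $\rho\le h^2\theta$, and $3\sqrt{\gamma_h}<8$. ∎

### 3.2 Tensors of Arbitrary Order

The second method adapts the TT-SVD sweep [11] to the description (6).

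**Algorithm 2** (arbitrary order).

1. Set $Y_0:=\prod_{i:\,s_i=0}(I-N_i)\,Y$.
2. For $i=1,\dots,d-1$, set $Y_i:=(I-N_i)Y_{i-1}+[N_iY_{i-1}]_{i,s_i}$.
3. Return $\tilde Y:=Y_{d-1}$.

**Theorem 2.** *For $2\le i\le d-1$, let*
$$q_i:=\min\{s_i+n_is_{i-1},\ \ n_ik_{i-1}-r_i,\ \ n_{i+1}\cdots n_d-r_i\}.$$
*Set $\beta_i:=s_i/q_i$ if $0<s_i<q_i$, and $\beta_i:=1$ otherwise. At every point $X$ of (1), Algorithm 2 satisfies (2) with*
$$\omega=\sqrt{\beta_2\cdots\beta_{d-1}}.$$

*Proof.* By (6) and Lemma 2, $\langle Y,Z\rangle=\langle Y_0,Z\rangle$ for all $Z\in\mathcal C$.

Let $L^{(i)}$ be $L_i$ minus the projector onto the column space of the truncated matrix in step $i$. Define $R^{(i)}$ in the same way from $R_i$ and the row space. With $\Pi_i:=I-L^{(i)}R_i$, we have
$$Y_i=\Pi_iY_{i-1}=(I-L_iR^{(i)})Y_{i-1}.$$
By Lemma 2, the projector $\Pi_i$ commutes with $I-L_jR^{(j)}$ for $j\ge i$. Hence $\Pi_iY_j=Y_j$ for all $j\ge i$. This means that $N_iY_j=(L_i-L^{(i)})R_iY_j$, whose $i$th unfolding has rank at most $s_i$. Therefore $\tilde Y\in\mathcal C$, and
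$$\langle Y,\tilde Y\rangle=\langle Y_0,\Pi_1\cdots\Pi_{d-1}\tilde Y\rangle=\|\tilde Y\|^2.$$

Next, put $e_0:=\|E_0Y_0\|^2$ and $e_i:=\|[E_iY_0]_{i,s_i}\|^2$ for $i\ge1$. The $i$th unfolding of $E_i\hat Y=(L_i-L_{i-1})N_i\hat Y$ has rank at most $s_i$. Lemma 1 gives $\|\hat Y\|^2=\langle Y_0,\hat Y\rangle\le\sum_i\sqrt{e_i}\,\|E_i\hat Y\|$, and so
$$\|\hat Y\|^2\le e_0+\dots+e_{d-1}.\tag{16}$$

Let $b_i:=\|L_{i-1}R_iY_{i-1}\|^2$ and $\beta_1:=1$. We claim that
$$\|N_iY_i\|^2\ge\beta_i(e_i+b_i).\tag{17}$$
For $i=1$, this is an equality. If $s_i=0$, then $N_iY_{i-1}=0$, because $N_iY_0=0$ and $N_i$ commutes with $\Pi_1,\dots,\Pi_{i-1}$. Both sides of (17) then vanish.

In the remaining case, the earlier steps changed $Y_0$ only within the ranges of $N_1,\dots,N_{i-1}$, so $E_iY_{i-1}=E_iY_0$. Consequently,
$$A:=(N_iY_{i-1})^{\langle i\rangle}=A'+A'',\qquad A':=(E_iY_0)^{\langle i\rangle},\qquad A'':=(R_iN_{i-1}Y_{i-1})^{\langle i\rangle}.$$
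The column spaces of $A'$ and $A''$ are orthogonal, since they lie in the ranges of $L_i-L_{i-1}$ and $L_{i-1}$. The former range has dimension $n_ir_{i-1}-r_i$ in $\mathbb R^{n_1\cdots n_i}$, which bounds $\operatorname{rank}A'$. Since $\operatorname{rank}(N_{i-1}Y_{i-1})^{\langle i-1\rangle}\le s_{i-1}$, we have $\operatorname{rank}A''\le n_is_{i-1}$. The definition of $R_i$ also gives $\operatorname{rank}A\le n_{i+1}\cdots n_d-r_i$.

Let $P$ project onto the sum of the column spaces of $[A']_{s_i}$ and $A''$. Then $PA=[A']_{s_i}+A''$ has squared norm $e_i+b_i$ and rank at most $q_i$. Lemma 1 proves (17).

Finally, let $S_i:=E_0+\dots+E_i$ and $a_i:=\|S_iY_i\|^2$. By Lemma 2, $N_i\preceq S_i$, and $S_{i-1}$ is the orthogonal sum of $S_i-N_i$ and $L_{i-1}R_i$. Thus
$$\|(S_i-N_i)Y_i\|^2=\|(S_i-N_i)Y_{i-1}\|^2=a_{i-1}-b_i\ge0.$$
Adding (17) gives $a_i\ge\beta_i(a_{i-1}+e_i)$. Since $a_0=e_0$, $a_{d-1}=\|\tilde Y\|^2$, and every $\beta_i\le1$, induction and (16) finish the proof. ∎

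Three comments complete this section. First, Algorithm 2 can also be run with the modes in reverse order. For $d=3$, keeping the output of larger norm gives (5).

Second, for $d=3$ and $s_1,s_2\ge1$, one sweep amounts to the first iteration of one branch of [14, Algorithm 1]. In that case, the new content of Theorem 2 is the analysis and the use of both branches. Running Algorithms 1 and 2 together achieves the maximum of (4) and (5).

Third, Theorem 1 is a worst-case guarantee, and we make no claim about its practical performance. The degree of the polynomial cost does not depend on $\varepsilon$, and $\delta_0$ is bounded below by a polynomial in $\varepsilon$ because $\Lambda=O(h^{-128})$. However, the resulting threshold is extremely small, and finite-precision effects are not analyzed. Theorem 2 has no threshold and needs only $d-1$ truncated SVDs per sweep.

## 4 A Family of Hard Instances

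Tensors built from graphs limit every further improvement of (4) in terms of $\delta_1$ and $\delta_2$ alone. We use the case $r=2$ of a theorem of Ghoshal and Lee [4, Theorem 1.3]. Under the small set expansion hypothesis (SSEH), there are absolute constants $K_1,K_2>0$ such that, for every fixed $\delta\in(0,\frac14)$, it is NP-hard to distinguish between the following cases for a graph on $n$ vertices:

- some set of $\delta n$ vertices induces at least a fraction $K_1\delta/\ln(1/\delta)$ of the edges;
- every such set induces at most a fraction $K_2\delta^2$ of the edges.

**Proposition 4.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$, and fix a rational $\delta\in(0,\frac14)$. No polynomial-time algorithm satisfies (2) with a constant $\omega$ such that $\omega^2>6(K_2/K_1)\,\delta\ln(1/\delta)$ on all third-order inputs with $X=0$ and $\delta_1=\delta_2=\delta$.*

*Proof.* Given a graph, set $n_1=n_3=n$ and $k_1=k_2=s:=\delta n$, where we may assume $s\ge2$. Orient the edges arbitrarily, and give $Y$ one slice $e_ue_v^\top$ for each arc $(u,v)$. At $X=0$, the cone $\mathcal C$ is the union of the subspaces (8), so $\|\hat Y\|^2=f^*$. Moreover,
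$$f(P_1,P_2)=\sum_{(u,v)}(P_1)_{uu}(P_2)_{vv}.$$
The diagonals range over $\{x\in[0,1]^n\mid\sum_ux_u\le s\}$, whose vertices are integral. Hence $f^*$ is the largest number of arcs from one set of $s$ vertices to a second, possibly overlapping, set of $s$ vertices.

Let $e^*$ be the largest number of edges induced by $s$ vertices. Clearly $e^*\le f^*$. Conversely, enlarge the union of two optimal sets to $2s$ vertices and choose $s$ of them uniformly at random. Each counted edge survives with probability $\frac{s-1}{2(2s-1)}\ge\frac16$, so $f^*\le6e^*$.

By (2), $\omega^2e^*\le\|\tilde Y\|^2\le6e^*$. For the stated $\omega$, this distinguishes the two cases. ∎

For $\delta_1=\delta_2=\delta\to0$, Theorem 1 raises the attainable value of $\omega^2/\delta$ from $1$ to $3+2\sqrt2-o(1)$, while Proposition 4 conditionally bounds it by $O(\ln(1/\delta))$. We do not determine whether this ratio can be made unbounded.
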